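\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Riemannian stochastic variance reduction\\ with general retraction and vector transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced methods converge linearly when they minimize a strongly convex average of $N$ functions on a Riemannian manifold, but their known complexity bounds are at least linear in the condition number $\kappa$.
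This paper adds a restarted momentum step to the Riemannian stochastic variance reduced gradient (R-SVRG) algorithm of Sato, Kasai, and Mishra.
The resulting method reaches accuracy $\varepsilon$ with $O((N+N^{3/4}\sqrt{\kappa})\log(1/\varepsilon))$ expected oracle calls, plus an explicit geometric term that does not depend on $\varepsilon$.
The corresponding coefficient is $N+\kappa^2$ in the original analysis and $N+\sqrt N\kappa$ in the best later ones. For $\kappa\ge\sqrt N$, ours matches the Euclidean lower bound.
The result is global, allows a first-order retraction and a nonisometric vector transport, and does not assume that the iterates stay in a prescribed set.
For convex components and parallel translation, the coefficient improves to $N+\sqrt{N\kappa}$, up to a logarithmic factor that is absent from the local rate.
\end{abstract}

\section{Introduction}

Consider minimizing an average $f=\frac1N\sum_{n=1}^N f_n$ of a large number of loss functions, where one \emph{oracle call} returns the value and the gradient of a single $f_n$.
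Let $f$ be $\sigma$-strongly convex, let $\beta$ be a smoothness constant of the components, and call $\kappa:=\beta/\sigma$ the condition number.
In Euclidean space, the \emph{stochastic variance reduced gradient} (SVRG) algorithm \cite{JZ} converges linearly, and its accelerated versions reach accuracy $\varepsilon$ with $O(Q\log(1/\varepsilon))$ oracle calls. Here, $Q=N+\sqrt{N\kappa}$ if every $f_n$ is convex \cite{Katyusha}, and $Q=N+N^{3/4}\sqrt\kappa$ otherwise \cite{KatyushaX}.
For ill-conditioned problems, these coefficients are matched by the lower bounds in \cite{WS} and, for linear-span algorithms, in \cite[Theorem~4.1]{ZG}.

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{w\in\M} f(w):=\frac1N\sum_{n=1}^N f_n(w)
\end{equation}
on a Riemannian manifold $\M$.
Following the stochastic gradient method of Bonnabel \cite{Bonnabel}, Sato, Kasai, and Mishra \cite{SKM} developed \emph{R-SVRG} with retraction and vector transport.
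Their main theorem \cite[Section~5.2]{SKM} gives linear convergence near a nondegenerate minimizer, without convexity of the components, at a rate that corresponds to $Q=N+\kappa^2$.
It assumes that the vector transport is isometric and that the iterates never leave a small neighborhood of the minimizer.

With exponential mapping and parallel translation, Zhang, Reddi, and Sra \cite{ZRS} proved the global bounds $Q=N+\zeta\kappa^2$ and $Q=N+\zeta^{1/2}N^{2/3}\kappa$, where $\zeta\ge1$ grows with the curvature and the diameter of the domain.
Recursive gradient estimators later gave $Q=N+\sqrt N\kappa$ \cite{ZYF,DMR}.
Such an estimator has also been analyzed for retraction-convex losses \cite{KSM}, and projection-based estimators with momentum have recently been studied for nonconvex composite problems \cite{NZhang}.
To the best of our knowledge, no variance reduced method for \eqref{eq:problem} has been shown to depend on $\kappa$ through $\sqrt\kappa$.

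We obtain this dependence with the geometric operations of \cite{SKM}.
Our main result (Theorem~\ref{thm:main}) bounds the expected number of oracle calls needed to reduce the optimality gap from $\Delta_0$ to $\varepsilon$ by an absolute constant times
\begin{equation}\label{eq:intro}
Q\log\frac{2\Delta_0}{\varepsilon}+Q\sqrt\zeta+N\zeta\Lambda,
\qquad Q=N+N^{3/4}\sqrt\kappa .
\end{equation}
Here, $\Lambda$ is a logarithmic factor independent of $\varepsilon$, and $\zeta$ is the radius of the initial sublevel set measured on the length scale of the curvature and the retraction.
In particular, $\zeta$ does not multiply $\log(1/\varepsilon)$.
The transport need not be isometric, and the confinement of the iterates is proved.
For convex components, a second version of the algorithm attains $Q=N+\sqrt{N\kappa\log(12N\kappa)}$ globally with exponential mapping and parallel translation (Corollary~\ref{cor:exp}).
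Locally, it attains $Q=N+\sqrt{N\kappa}$, also with a general retraction and the projection-based transport (Theorem~\ref{thm:local}).

Acceleration on manifolds has been studied in depth for deterministic methods based on the exponential mapping.
Ahn and Sra \cite{AS} attain the Euclidean rate eventually.
The method of Kim and Yang \cite{KY} needs $O(\sqrt{\zeta\kappa}\log(1/\varepsilon))$ full gradients, as observed in \cite{CB}, provided that its iterates stay in the domain; see \cite{MP,DZhou} for methods without this proviso.
On \eqref{eq:problem}, these results give a coefficient of at least $N\sqrt\kappa$.
For deterministic algorithms, some dependence on $\zeta$ is unavoidable \cite{CB}.

Several ingredients of our method come from earlier work.
Allen-Zhu \cite{KatyushaX} showed that an SVRG epoch can serve as one long gradient step to which momentum is applied, and Lemma~\ref{lem:epoch} is a Riemannian version of his estimate.
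Geometrically distributed epoch lengths appear in \cite{LJ}, and placing the snapshot at the previous output follows \cite{Katyusha,RECAPP}.
Restarted momentum without friction is studied in Euclidean space in \cite{SC,Wang}, and restarts triggered by the movement of the iterates are used in \cite{LL}.
Working in balls on the scale of the curvature is an idea of \cite{MP}.
The new part is a stopping-time analysis that tolerates both the sampling noise and the second-order errors of a retraction, and that charges the duration of each run of momentum to the decrease it produces.
We also prove a curvature-free variance bound for convex components (Lemma~\ref{lem:log}).

Section~\ref{sec:geometry} collects the geometric tools, and Section~\ref{sec:algorithm} describes the algorithm.
Sections~\ref{sec:global} and~\ref{sec:local} contain the global and the local analyses.
All lemmas are proved in Appendix~\ref{app}.

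\section{Riemannian optimization}\label{sec:geometry}

We use the terminology of \cite{AMS}.
The Riemannian distance is denoted by $d$, and $\B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$.
Base points are omitted from inner products and norms.
If $d(w,z)$ is less than the injectivity radius at $w$, then $\Log_wz\in T_w\M$ is the initial velocity of the minimizing geodesic from $w$ to $z$, parameterized on $[0,1]$, and $P_w^z\colon T_w\M\to T_z\M$ is the parallel translation along it.

These objects occur only in the analysis.
The algorithm uses a \emph{retraction} $R$, its local inverse $R^{-1}_w$, and a \emph{vector transport}.
We write the transport as a linear map $\T_w^z\colon T_w\M\to T_z\M$; in the notation of \cite{SKM}, it is $\T_\eta$ with $\eta=R_w^{-1}(z)$.
All three are assumed to be continuous.
The following assumption fixes a length $r$ on which the manifold is nearly flat and the retraction is close to the exponential mapping.

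\begin{assumption}\label{as:geometry}
The set $\Omega\subset\M$ and the constants $c>0$ and $r:=1/(2000c)$ satisfy the following.
\begin{enumerate}
\item Any two points of $\Omega$ are joined by a minimizing geodesic contained in $\Omega$. At each point of $\Omega$, the injectivity radius exceeds $20r$ and the sectional curvatures lie in $[-c^2,c^2]$.
\item For $w,z\in\Omega$ with $d(w,z)\le10r$ and $\eta\in T_w\M$ with $\|\eta\|\le10r$, we have $R_w(\eta)\in\B(w,20r)$ and
\begin{equation}\label{eq:retraction}
\|\Log_wR_w(\eta)-\eta\|\le c\|\eta\|^2,\qquad
\|R_w^{-1}(z)-\Log_wz\|\le c\,d(w,z)^2 .
\end{equation}
\end{enumerate}
\end{assumption}

For a $C^2$ retraction and a compact geodesically convex set $\Omega$, the assumption holds for every sufficiently large $c$, by Taylor's theorem and the inverse function theorem.
We never use the identity $R_w(R_w^{-1}(z))=z$, so any map satisfying the second inequality in \eqref{eq:retraction} can replace $R_w^{-1}$.

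Curvature enters the proofs only through the following standard consequence of the Hessian comparison theorem.

\begin{lemma}\label{lem:comparison}
Suppose Assumption~\ref{as:geometry}. Let $x,y,u\in\Omega$ and $\varrho:=d(x,y)+d(x,u)\le20r$. Then,
\begin{align}
\|P_y^x\Log_yu-(\Log_xu-\Log_xy)\|&\le c^2\varrho^2\,d(x,y),\label{eq:G1}\\
\bigl|\,d(y,u)^2-\|\Log_xu-\Log_xy\|^2\bigr|&\le10^{-4}\,d(x,y)^2 .\label{eq:G2}
\end{align}
\end{lemma}

\section{Accelerated Riemannian stochastic variance reduced gradient algorithm}\label{sec:algorithm}

\subsection{The variance reduced gradient}

An \emph{epoch} of R-SVRG stores a snapshot $\tilde w$ together with $\grad f(\tilde w)$.
At a point $w$, it draws $i\in\{1,\dots,N\}$ uniformly and forms
\begin{equation}\label{eq:xi}
\xi=\grad f_i(w)-\T_{\tilde w}^{w}\bigl(\grad f_i(\tilde w)-\grad f(\tilde w)\bigr).
\end{equation}
By linearity of the transport, $\xi-\grad f(w)$ is the random vector $\grad f_i(w)-\T_{\tilde w}^w\grad f_i(\tilde w)$ minus its mean. Hence, $\E[\xi]=\grad f(w)$ and
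\begin{equation}\label{eq:V}
\E\|\xi-\grad f(w)\|^2\le V(\tilde w,w):=\frac1N\sum_{n=1}^N\|\grad f_n(w)-\T_{\tilde w}^w\grad f_n(\tilde w)\|^2 .
\end{equation}

\subsection{Proposed acceleration of R-SVRG}

Algorithm~\ref{alg} groups the epochs into \emph{stages}.
The $k$-th epoch of a stage starts from $y_k$ and returns $x_{k+1}$, after which $y_{k+1}$ is obtained by extrapolation.
In Euclidean space, line~\ref{line:momentum} reads
\[
y_{k+1}-x_{k+1}=(y_k-x_k)+\tfrac14(x_{k+1}-y_k).
\]
Thus, the velocity $y_k-x_k$ accumulates the displacements of the epochs and is never damped.
It is reset to zero after $K$ epochs, or earlier if the path length $\ell_k$ exceeds $r/20$.

\begin{algorithm}[t]
\caption{Accelerated R-SVRG for Problem \eqref{eq:problem}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial point $z_0$, step size $\alpha>0$, radius $r>0$, and integer $K\ge1$.
\FOR{$s=0,1,2,\dots$}
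\STATE Set $x_0=y_0=z_s$, $\ell_0=0$, and $k=0$.
\WHILE{$k<K$ and $\ell_k\le r/20$}
\STATE Set $\tilde w=y_k$ (\textbf{option I}) or $\tilde w=x_k$ (\textbf{option II}), and compute $\grad f(\tilde w)$.
\STATE Set $w_0=y_k$ and draw $m\ge1$ with $\PP(m=t)=N^{-1}(1-N^{-1})^{t-1}$.
\FOR{$t=0,1,\dots,m-1$}
\STATE Compute $\xi_t$ by \eqref{eq:xi} at $w=w_t$ with a fresh random index.
\STATE Let $\eta_t$ be the point of $\{\eta\in T_{w_t}\M:\|\eta-R_{w_t}^{-1}(y_k)\|\le r\}$ closest to $-\alpha\xi_t$.\label{line:projection}
\STATE Set $w_{t+1}=R_{w_t}(\eta_t)$.
\ENDFOR
\STATE Set $x_{k+1}=w_m$ and $y_{k+1}=R_{y_k}\bigl(\frac54R_{y_k}^{-1}(x_{k+1})-R_{y_k}^{-1}(x_k)\bigr)$.\label{line:momentum}
\STATE Set $\ell_{k+1}=\ell_k+\|R_{y_k}^{-1}(x_{k+1})\|+\|R_{y_k}^{-1}(x_k)\|$ and increase $k$ by one.
\ENDWHILE
\STATE Set $z'=R_{z_s}\bigl(-\min\{\alpha,r/\|\grad f(z_s)\|\}\grad f(z_s)\bigr)$.
\STATE Let $z_{s+1}$ be a point with the least value of $f$ among $z',x_0,x_1,\dots,x_k$.
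\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{line:projection} projects onto a Euclidean ball in a tangent space and therefore has a closed form.
All random draws are independent.
Since $\E[m]=N$, an epoch costs $O(N)$ oracle calls in expectation, conditionally on the past. This includes the function values needed to select $z_{s+1}$.
For $K=1$, no momentum is used, and the algorithm is a safeguarded R-SVRG.

\section{Global convergence analysis}\label{sec:global}

\subsection{Assumptions and convergence of the gradient}

We start with a smoothness assumption in the form used in \cite{BAC}.

\begin{assumption}\label{as:smooth}
The components $f_n$ are continuously differentiable, $f$ is bounded below on $\Omega$, and $z_0\in\Omega$.
Every $z$ in $S:=\{w\in\Omega:f(w)\le f(z_0)\}$ satisfies $\B(z,6r)\subset\Omega$.
There is $\beta>0$ such that
\begin{equation}\label{eq:smooth}
f(R_w(\eta))\le f(w)+\ip{\grad f(w)}{\eta}+\frac\beta2\|\eta\|^2
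\end{equation}
whenever $\|\eta\|\le10r$ and $w,R_w(\eta)\in\Omega$.
\end{assumption}

Consider a stage that starts from $z\in S$, and let $\tau\in\{1,\dots,K\}$ be its number of epochs.
Define the velocity (for $k\le\tau$), and the displacement and the combined length (for $k<\tau$), by
\[
v_k:=-\Log_{y_k}x_k,\qquad q_k:=\Log_{y_k}x_{k+1},\qquad a_k:=\|v_k\|+\|q_k\| .
\]
The next lemma holds for every outcome of the random draws.

\begin{lemma}\label{lem:confine}
Suppose Assumptions~\ref{as:geometry} and~\ref{as:smooth}. For $k<\tau$, the following hold.
\begin{enumerate}
\item[(i)] $\sum_{j<k}a_j\le r/16$ and $x_k,y_k\in\B(z,r/8)$. In particular, $\|v_k\|\le r/4$.
\item[(ii)] In the $k$-th epoch, $d(w_t,y_k)\le2r$ and $\|\eta_t\|\le3.1r$ for all $t$. In particular, $\|q_k\|\le2r$.
\item[(iii)] $d(y_k,y_{k+1})\le1.3a_k\le3r$ and $\bigl\|P_{y_{k+1}}^{y_k}v_{k+1}-v_k-\frac14q_k\bigr\|\le4ca_k^2$.
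\end{enumerate}
Moreover, $\tau<K$ implies $\sum_{k<\tau}a_k>r/21$.
\end{lemma}

This already gives convergence for nonconvex $f$. In contrast to \cite[Section~4]{SKM}, the step size is fixed, so no switch between decaying and fixed step sizes is needed.

\begin{theorem}\label{thm:critical}
Suppose Assumptions~\ref{as:geometry} and~\ref{as:smooth}, and let $\alpha\le1/(4\beta)$.
Then, all iterates of Algorithm~\ref{alg} lie in $\Omega$, $z_s\in S$ for all $s$, $\{f(z_s)\}$ is nonincreasing and convergent, and $\|\grad f(z_s)\|\to0$.
\end{theorem}

\begin{proof}
If $z_s\in S$, then Lemma~\ref{lem:confine} keeps the stage in $\B(z_s,6r)\subset\Omega$, and \eqref{eq:retraction} places $z'$ there as well.
Put $g=\|\grad f(z_s)\|$. Inequality \eqref{eq:smooth} gives
$f(z_{s+1})\le f(z')\le f(z_s)-\frac12g\min\{\alpha g,r\}$.
Hence, $z_{s+1}\in S$. The remaining claims follow because $f$ is bounded below on $\Omega$.
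\end{proof}

\subsection{Complexity analysis with retraction and vector transport}

For a rate, we need convexity of $f$ and a bound on the variance.

\begin{assumption}\label{as:convex}
The function $f$ is convex along the minimizing geodesics in $\Omega$, and there are $w^*\in\Omega$ and $\sigma>0$ such that $f(w)-f(w^*)\ge\frac\sigma2d(w,w^*)^2$ for all $w\in\Omega$.
\end{assumption}

This holds if $f$ is $\sigma$-strongly geodesically convex and attains its minimum on $\Omega$.
For nearby $u,w\in\Omega$, it implies
\[
G(u,w):=f(u)-f(w)-\ip{\grad f(w)}{\Log_wu}\ge0 .
\]

\begin{assumption}\label{as:variance}
For all $\tilde w,w\in\Omega$ with $d(\tilde w,w)\le3r$, the function $V$ in \eqref{eq:V} and the step size satisfy
\begin{align*}
V(\tilde w,w)&\le\beta^2d(\tilde w,w)^2, & \alpha&=\frac1{4\beta\sqrt N} &&\text{with \textbf{option I}},\\
V(\tilde w,w)&\le2\beta\,G(\tilde w,w)+\frac{\beta^2}{2NK}d(\tilde w,w)^2, & \alpha&=\frac1{4\beta} &&\text{with \textbf{option II}}.
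\end{align*}
\end{assumption}

The condition for \textbf{option I} requires neither convex components nor an isometric transport.
If $\|\Hess f_n\|\le L$, $\|\grad f_n\|\le C_0$, and $\|\T_{\tilde w}^w-P_{\tilde w}^w\|\le\vartheta\,d(\tilde w,w)$ on $\Omega$, then it holds for $\beta\ge L+\vartheta C_0$.
The same kind of constant governs the rate in \cite{SKM}.
The condition for \textbf{option II} is verified for convex components in Sections~\ref{sec:exp} and~\ref{sec:local}.

In the rest of this subsection, Assumptions~\ref{as:geometry} and~\ref{as:smooth}--\ref{as:variance} are in force, and $h:=\alpha N$ is the effective step size of an epoch.
The following three lemmas concern a single stage with a fixed starting point $z\in S$.
Let $\mathcal F_k$ be the $\sigma$-algebra generated by its first $k$ epochs, and let $\E_k:=\E[\,\cdot\mid\mathcal F_k]$.
Then, $x_k$, $y_k$, and $v_k$ are $\mathcal F_k$-measurable, and $\tau$ is a stopping time.
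We define
\[
\Pi_k:=f(z)-\min_{j\le k}f(x_j),\qquad \delta:=\E[\Pi_\tau],\qquad \theta:=\sqrt{h\delta}.
\]

First, an epoch acts on average like a proximal step of size $h$.

\begin{lemma}\label{lem:epoch}
On the event $\{k<\tau\}$, there is an $\mathcal F_k$-measurable $b_k\ge0$ such that, for all $u\in\B(z,r/4)$,
\begin{align}
h\,\E_k[f(x_{k+1})-f(u)]&\le\E_k\Bigl[\ip{q_k}{\Log_{y_k}u}-\frac38\|q_k\|^2\Bigr]+\frac{\|v_k\|^2}{16K}+b_k,\label{eq:E1}\\
h\,\E_k[f(x_{k+1})-f(x_k)]&\le\E_k\Bigl[-\ip{q_k}{v_k}-\frac38\|q_k\|^2\Bigr]+\frac{\|v_k\|^2}{16K}-b_k.\label{eq:E2}
\end{align}
\end{lemma}

Second, the velocity can be large only if the objective has decreased. This is the counterpart of conservation of energy.

\begin{lemma}\label{lem:energy}
For every stopping time $\nu\le\tau$,
\[
\E\|v_\nu\|^2\le\theta^2,\qquad
\E\sum_{k<\tau}\|q_k\|^2\le16\theta^2,\qquad
\E\sum_{k<\tau}b_k\le2\theta^2,\qquad
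\E\sum_{k<\tau}\|v_k\|^2\le r\theta .
\]
\end{lemma}

Third, velocity builds up toward any nearby point with a lower value. This is the counterpart of the virial identity of mechanics.

\begin{lemma}\label{lem:virial}
For every fixed $u\in\B(z,r/4)$ and every stopping time $\nu\le\tau$,
\[
h\,\E\sum_{k<\nu}\bigl(f(x_{k+1})-f(u)\bigr)\le4\theta\bigl(\E\,d(y_\nu,u)^2\bigr)^{1/2}+17\,\E\sum_{k<\nu}\|v_k\|^2+258\theta^2 .
\]
\end{lemma}

To state the main theorem, assume $z_0\ne w^*$ and let
\[
\Delta_s:=f(z_s)-f(w^*),\qquad D:=\sup_{w\in S}d(w,w^*),\qquad \zeta:=\max\{1,D/r\},
\]
\[
X_s:=\frac{\sqrt{\Delta_s/\sigma}}{r},\qquad
\zeta_s:=\min\bigl\{\zeta,\max\{1,X_s\}\bigr\},\qquad
\Lambda:=\log\Bigl(2+\frac{\Delta_0}{\sigma D^2}\Bigr).
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:geometry} and~\ref{as:smooth}--\ref{as:variance}, and let $\kappa:=\beta/\sigma$.
There is an absolute constant $C$ for which Algorithm~\ref{alg} has the following properties.
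\begin{enumerate}
\item[(a)] For any $K\ge1$ and all $s\ge0$,
\[
\E[\Delta_{s+1}\mid z_s]\le\Bigl(1-\frac{\chi}{C\zeta_s}\Bigr)\Delta_s,\qquad \chi:=\min\{1,K^2h\sigma\}.
\]
\item[(b)] Let $K=\lceil(h\sigma)^{-1/2}\rceil$ and $0<\varepsilon\le\Delta_0$. The expected number of oracle calls made until $\Delta_s\le\varepsilon$ is at most
\[
C\Bigl(Q\log\frac{2\Delta_0}{\varepsilon}+Q\sqrt\zeta+N\zeta\Lambda\Bigr),\qquad
Q:=\begin{cases}N+N^{3/4}\sqrt\kappa&\text{with \textbf{option I}},\\ N+\sqrt{N\kappa}&\text{with \textbf{option II}}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.
In Steps 1 and 2, we condition on the history before the $s$-th stage and write $z=z_s$ and $\Delta=\Delta_s$. We may assume $\Delta>0$.

\medskip\noindent\textbf{Step 1: decrease in one stage.}
We prove
\begin{equation}\label{eq:progress}
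\delta\gtrsim\chi\Delta/\zeta_s ,
\end{equation}
which gives (a) because $\Delta_{s+1}\le\Delta-\Pi_\tau$.
Put $d_*=d(z,w^*)$ and $\rho=\min\{r/4,d_*\}$.
Let $u$ be the point at distance $\rho$ from $z$ on a minimizing geodesic from $z$ to $w^*$ in $\Omega$, and let $A:=f(z)-f(u)$.
Convexity gives $A\ge\rho\Delta/d_*$.
Since $d_*\le r\zeta$ and $d_*\le\sqrt{2\Delta/\sigma}=\sqrt2\,rX_s$, we obtain
\begin{equation}\label{eq:A}
A\ge\frac{\Delta}{6\zeta_s},\qquad \frac A{\rho^2}\ge\frac\Delta{d_*^2}\ge\frac\sigma2 .
\end{equation}
It therefore suffices to show $\delta\gtrsim\chi A$.

Suppose first that $hA\ge\rho^2$. Adding \eqref{eq:E1} and \eqref{eq:E2} for $k=0$, where $v_0=0$, yields
\[
hA-2h\,\E[f(z)-f(x_1)]\le\E\Bigl[\rho\|q_0\|-\frac34\|q_0\|^2\Bigr]\le\frac{\rho^2}3\le\frac{hA}3 .
\]
Hence, $\delta\ge\E[f(z)-f(x_1)]\ge A/3$.

Now suppose that $hA<\rho^2$. Let
\[
J:=\min\bigl\{K,\lfloor\rho/\sqrt{hA}\rfloor\bigr\}\ge1,\qquad \nu:=\min\{\tau,J\},\qquad W:=\sum_{k<\nu}a_k .
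\]
Lemma~\ref{lem:energy}, applied to the stopping time $\min\{k,\tau\}$, gives $\E[\|v_k\|^2\mathbf 1_{k<\tau}]\le\theta^2$. It also gives $\E[\|q_k\|^2\mathbf 1_{k<\tau}]\le16\theta^2$.
By Minkowski's inequality, $(\E W^2)^{1/2}\le5J\theta$.
If $\tau<J$, then $W>r/21$ by Lemma~\ref{lem:confine}. Thus,
\[
\PP(\tau<J)\le(105J\theta/r)^2 .
\]
If this probability is at least $1/2$, then $h\delta=\theta^2\gtrsim r^2/J^2\ge\rho^2/J^2\ge hA$, as required.

Otherwise, $\E[\nu]\ge J/2$.
We have $f(x_{k+1})-f(u)\ge A-\Pi_\tau$ for $k<\nu$, and $d(y_\nu,u)\le\rho+1.3W$ by Lemma~\ref{lem:confine}(iii).
Lemma~\ref{lem:virial} then yields
\[
\tfrac12hAJ-J\theta^2\le4\theta(\rho+6.5J\theta)+17J\theta^2+258\theta^2,
\]
so that $hAJ\lesssim\rho\theta+J\theta^2$.
Consequently, $\theta^2\gtrsim hA$ or $\theta^2\gtrsim hA\cdot J^2hA/\rho^2$.
The definition of $J$ and \eqref{eq:A} show that $J^2hA/\rho^2\ge\min\{K^2h\sigma/2,\,1/4\}\ge\chi/4$.
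In both cases, $\delta\gtrsim\chi A$, which proves \eqref{eq:progress}.

\medskip\noindent\textbf{Step 2: duration of one stage.}
From now on, $K=\lceil(h\sigma)^{-1/2}\rceil$, so that $\chi=1$. We prove
\begin{equation}\label{eq:time}
\E[\tau]\lesssim\frac\delta\Delta\,\psi_s,\qquad
\psi_s:=\begin{cases}K&\text{if }X_s<1,\\ K+\zeta_s+K\zeta_s^{3/2}/X_s&\text{if }X_s\ge1.\end{cases}
\end{equation}
If $X_s<1$, then $\zeta_s=1$, and \eqref{eq:time} follows from $\tau\le K$ and \eqref{eq:progress}.

Let $X_s\ge1$, so that $\zeta_s=\min\{\zeta,X_s\}$, and put $H:=\Delta/\zeta_s$.
This time, let $u$ minimize $f$ on the compact ball $\B(z,r/4)$, and let $\nu\ge1$ be the first $k$ such that $k=\tau$ or $\Pi_k\ge\Delta/2$.
Fix $k<\nu$, and put $\Delta'=f(x_k)-f(w^*)$ and $d'=d(x_k,w^*)$.
Then, $\Delta'>\Delta/2$, $d'\le D+r/8\le9r\zeta/8$, and $d'\le\sqrt{2\Delta'/\sigma}$.
Since $x_k\in\B(z,r/8)$, moving from $x_k$ toward $w^*$ by the distance $\min\{r/8,d'\}$ leads to a point of $\B(z,r/4)$. By convexity,
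\[
f(x_k)-f(u)\ge\min\Bigl\{\Delta',\frac{r\Delta'}{8d'}\Bigr\}
\ge\min\Bigl\{\frac\Delta2,\max\Bigl\{\frac\Delta{18\zeta},\frac\Delta{16X_s}\Bigr\}\Bigr\}\ge\frac H{18}.
\]
For the last point, $f(x_\nu)-f(u)\ge f(x_\nu)-f(z)\ge-\Pi_\tau$.
Moreover, $d(y_\nu,u)\le4r$ by Lemma~\ref{lem:confine}.
Lemma~\ref{lem:virial} and the last bound of Lemma~\ref{lem:energy} now give
\[
\frac{hH}{18}\bigl(\E[\nu]-1\bigr)-\theta^2\le33r\theta+258\theta^2 .
\]
By \eqref{eq:progress}, $\delta\gtrsim H$. Hence, $1\lesssim\delta/H$ and $\theta\lesssim\delta\sqrt{h/H}$, and it follows that
\[
\E[\nu]\lesssim\frac\delta H\Bigl(1+\frac r{\sqrt{hH}}\Bigr)
=\frac\delta\Delta\Bigl(\zeta_s+\frac{\zeta_s^{3/2}}{X_s\sqrt{h\sigma}}\Bigr)
\le\frac\delta\Delta\Bigl(\zeta_s+\frac{K\zeta_s^{3/2}}{X_s}\Bigr).
\]
Finally, Markov's inequality gives $\E[\tau-\nu]\le K\,\PP(\Pi_\tau\ge\Delta/2)\le2K\delta/\Delta$. This proves \eqref{eq:time}.

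\medskip\noindent\textbf{Step 3: summation over the stages.}
Let $\tau_s$ be the number of epochs in the $s$-th stage.
The event $\{\Delta_s>\varepsilon\}$ and the number $\psi_s$ are determined before this stage, and its $\delta$ is at most the conditional expectation of $\Delta_s-\Delta_{s+1}\ge0$.
By \eqref{eq:time} and monotone convergence,
\begin{equation}\label{eq:sum}
\E\sum_{s:\,\Delta_s>\varepsilon}\tau_s\lesssim\E\sum_{s:\,\Delta_s>\varepsilon}\psi_s\frac{\Delta_s-\Delta_{s+1}}{\Delta_s}.
\end{equation}
We bound the sum on the right for every outcome.
Group the stages by the integer $j$ with $2^j\le X_s<2^{j+1}$.
Since $\{\Delta_s\}$ is nonincreasing, the ratios $(\Delta_s-\Delta_{s+1})/\Delta_s$ add up to at most $4$ within each group.
The number of groups that occur is $O(\log(2\Delta_0/\varepsilon))$.
Splitting the following sums at $2^j=\zeta$ and using $X_0^2/\zeta^2\le\Delta_0/(\sigma D^2)$, we also have
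\[
\sum_{j\ge0}2^{-j}\min\{\zeta,2^{j+1}\}^{3/2}\lesssim\sqrt\zeta,\qquad
\sum_{j\ge0,\ 2^j\le X_0}\min\{\zeta,2^{j+1}\}\lesssim\zeta\Lambda .
\]
Therefore, \eqref{eq:sum} is $O(K\log(2\Delta_0/\varepsilon)+K\sqrt\zeta+\zeta\Lambda)$.
Each epoch costs $O(N)$ oracle calls in conditional expectation.
Since $h=\sqrt N/(4\beta)$ with \textbf{option I} and $h=N/(4\beta)$ with \textbf{option II}, we have $NK\le2Q$, and (b) follows.
\end{proof}

Euclidean space satisfies Assumption~\ref{as:geometry} for every $c>0$, and the condition for \textbf{option I} is then the average smoothness of \cite{ZG}.
For this class and small $\varepsilon$, every linear-span randomized algorithm needs $\Omega(N+N^{3/4}\sqrt\kappa\log(N\Delta_0/(\kappa\varepsilon)))$ oracle calls in the worst case \cite[Theorem~4.1]{ZG}.
The coefficient of $\log(1/\varepsilon)$ in Theorem~\ref{thm:main} matches this bound for $\kappa\ge\sqrt N$.
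In this range, it is smaller than $N+\sqrt N\kappa$ by a factor of order $\sqrt\kappa/N^{1/4}$.

\subsection{Complexity analysis with exponential mapping and parallel translation}\label{sec:exp}

The Euclidean analysis of SVRG for convex components bounds the variance by function values. The lack of such a bound on manifolds is noted in \cite[Section~3.1]{ZRS}.
The following lemma supplies one at the price of a logarithm, with constants that do not involve the curvature.

\begin{lemma}\label{lem:log}
Suppose Assumption~\ref{as:geometry} and $\T=P$. Let each $f_n$ be of class $C^2$ with $0\preceq\Hess f_n\preceq L\,\mathrm{Id}$ on $\Omega$.
For $\lambda\in(0,1]$ and $\tilde w,w\in\Omega$ with $d(\tilde w,w)\le3r$,
\[
V(\tilde w,w)\le2L\log(1/\lambda)\,G(\tilde w,w)+2\lambda^2L^2d(\tilde w,w)^2 .
\]
\end{lemma}

\begin{corollary}\label{cor:exp}
Let $R=\Exp$ and $\T=P$. Suppose Assumptions~\ref{as:geometry} and~\ref{as:convex}, $z_0\in\Omega$, and $\B(z,6r)\subset\Omega$ for all $z\in S$.
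Let each $f_n$ be of class $C^2$ with $\|\Hess f_n\|\le L$ on $\Omega$, and put $\kappa_0:=L/\sigma$.
With $\alpha$ as in Assumption~\ref{as:variance}, Theorem~\ref{thm:main}(b) holds with $\Lambda\le\log(2+\kappa_0)$ in the following cases.
\begin{enumerate}
\item[(a)] \textbf{Option I} is used with $\beta=L$. Then, $Q=N+N^{3/4}\sqrt{\kappa_0}$.
\item[(b)] $\Hess f_n\succeq0$ on $\Omega$ for all $n$, and \textbf{option II} is used with $\beta=L\log(12N\kappa_0)$. Then, $Q=N+\sqrt{N\kappa_0\log(12N\kappa_0)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The minimizer $w^*$ is an interior point of $\Omega$, so $f(w)-f(w^*)\le\frac L2d(w,w^*)^2$ on $\Omega$. This gives $\kappa_0\ge1$ and the bound on $\Lambda$.
Integrating the Hessians along geodesics gives \eqref{eq:smooth} for any $\beta\ge L$, as well as $V\le L^2d^2$. This proves (a).

In (b), we have $K\le3\sqrt{\beta/\sigma}\le3\sqrt{12N}\,\kappa_0$, and hence $4NK\le(12N\kappa_0)^2$.
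For $\lambda=(4NK)^{-1/2}$, it follows that $2L\log(1/\lambda)\le2\beta$ and $2\lambda^2L^2\le\beta^2/(2NK)$.
Lemma~\ref{lem:log} thus verifies Assumption~\ref{as:variance}.
\end{proof}

On a Hadamard manifold with curvature at least $-c^2$, the exponential mapping satisfies Assumption~\ref{as:geometry} on every geodesically convex set.
Our $\zeta$ then agrees, up to an absolute factor, with the customary constant $cD/\tanh(cD)$.
Note that $D$ is the radius of the initial sublevel set, which may exceed $d(z_0,w^*)$.

\section{Local convergence rate analysis}\label{sec:local}

We now return to the setting of the main theorem of \cite{SKM}, in which $f$ need not be convex away from a minimizer.

\begin{assumption}\label{as:local}
The components $f_n$ and the retraction $R\colon T\M\to\M$ are of class $C^2$.
The point $w^*$ satisfies $\grad f(w^*)=0$, and the smallest eigenvalue $\sigma_*$ of $\Hess f(w^*)$ is positive.
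Furthermore,
\[
\vartheta:=\limsup_{\tilde w,w\to w^*,\ \tilde w\ne w}\frac{\|\T_{\tilde w}^w-P_{\tilde w}^w\|}{d(\tilde w,w)}<\infty .
\]
\end{assumption}

Every $C^1$ vector transport has finite $\vartheta$.
On a Riemannian submanifold of Euclidean space, the orthogonal projection onto $T_w\M$ is a transport that is generally not isometric but has $\vartheta=0$.
Indeed, the ambient derivative of a parallel unit field along the geodesic from $\tilde w$ to $w$ is normal to $\M$ and of size $O(d(\tilde w,w))$, so its projection onto $T_w\M$ is $O(d(\tilde w,w)^2)$.

Let $H_n:=\Hess f_n(w^*)$, and define
\[
L_*:=\Bigl\|\frac1N\sum_{n=1}^NH_n^2\Bigr\|^{1/2},\qquad
C_*:=\Bigl(\frac1N\sum_{n=1}^N\|\grad f_n(w^*)\|^2\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{as:local}. Fix $\sigma\in(0,\sigma_*)$ and $K\ge1$, and consider one of the following cases:
\begin{enumerate}
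\item[(a)] \textbf{option I} with $\beta>L_*+\vartheta C_*$;
\item[(b)] \textbf{option II} with $\beta>\max_n\|H_n\|$, where $H_n\succeq0$ for all $n$ and $\vartheta C_*=0$.
\end{enumerate}
Let $\alpha$ be as in Assumption~\ref{as:variance}.
For every sufficiently small $r$, there is a neighborhood of $w^*$ such that, for any $z_0$ in it, all iterates stay in $\B(w^*,7r)$ and
\[
\frac\sigma2\,\E\bigl[d(z_s,w^*)^2\bigr]\le\E[\Delta_s]\le\Bigl(1-\frac{\min\{1,K^2\alpha N\sigma\}}{C}\Bigr)^s\Delta_0,\qquad s\ge0,
\]
where $C$ is an absolute constant. Each stage costs $O(NK)$ expected oracle calls.
\end{theorem}

\begin{proof}
Take $\Omega=\B(w^*,7r)$ and $c=1/(2000r)$.
For small $r$, this ball is geodesically convex and $\Hess f\succeq\sigma\,\mathrm{Id}$ on it, so Assumptions~\ref{as:geometry} and~\ref{as:convex} hold.
If $z_0\in\Omega$ and $\Delta_0\le\sigma r^2/2$, then $S\subset\B(w^*,r)$. Hence, $\zeta=1$ and $\B(z,6r)\subset\Omega$ for $z\in S$.
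The Hessian of $\eta\mapsto f(R_w(\eta))$ is continuous in $(w,\eta)$. At $(w^*,0)$, it equals $\Hess f(w^*)$ because $w^*$ is critical.
Since $\|\Hess f(w^*)\|\le L_*<\beta$ in both cases, \eqref{eq:smooth} holds for small $r$.

It remains to check Assumption~\ref{as:variance}. Put $Y=\Log_w\tilde w$. As $r\to0$, uniformly in $\tilde w,w\in\Omega$,
\[
\grad f_n(w)-\T_{\tilde w}^w\grad f_n(\tilde w)=-\Hess f_n(w)[Y]+(P_{\tilde w}^w-\T_{\tilde w}^w)\grad f_n(\tilde w)+o(\|Y\|).
\]
Minkowski's inequality gives $\sqrt{V(\tilde w,w)}\le(L_*+\vartheta C_*+o(1))\|Y\|$, which settles (a).
In case (b), the second term is $o(\|Y\|)$ and $H_n^2\preceq\beta H_n$. By continuity of the Hessians,
\[
V(\tilde w,w)\le\beta\ip{\Hess f(w)[Y]}{Y}+o(\|Y\|^2)=2\beta\,G(\tilde w,w)+o(\|Y\|^2),
\]
and the remainder is at most $\beta^2\|Y\|^2/(2NK)$ for small $r$.
Theorems~\ref{thm:critical} and~\ref{thm:main}(a), with $\zeta_s=1$, finish the proof.
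\end{proof}

With $K=\lceil(\alpha N\sigma)^{-1/2}\rceil$, the local complexity is $O(Q\log(1/\varepsilon))$, where $Q=N+N^{3/4}\sqrt\kappa$ in case (a) and $Q=N+\sqrt{N\kappa}$ in case (b).
Even without momentum ($K=1$), the theorem gives $Q=N+\sqrt N\kappa$ and $Q=N+\kappa$, respectively, in place of the coefficient $N+\kappa^2$ that follows from \cite{SKM}.
The curvature and the retraction constant $c$ affect only the size of the neighborhood.

\section{Conclusion}

We showed that R-SVRG with restarted momentum attains the accelerated Euclidean complexity, up to an additive term independent of the accuracy, with a general retraction and vector transport.
The result has some limitations.
The algorithm uses function values, and its parameters depend on $\beta$, $\sigma$, and $c$.
The absolute constants, including the one that defines $r$, are conservative, and we have not tested the method numerically.
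Finally, the additive terms in \eqref{eq:intro} can exceed the curvature-free bounds of \cite{ZYF,DMR} when $\zeta$ is large and the required accuracy is moderate. We do not know whether these terms are optimal.

\appendix
\section{Proofs of lemmas}\label{app}

We repeatedly use $cr=1/2000$.

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Let $\phi=\frac12d(\cdot,u)^2$, so that $\grad\phi(w)=-\Log_wu$, and let $\gamma(t)=\Exp_x(t\Log_xy)$ for $t\in[0,1]$.
The distance $d_t=d(\gamma(t),u)$ is at most $\varrho$, which is less than both $1/c$ and the injectivity radius at $u$.
The curve $\gamma$ and the minimizing geodesics from $u$ to $\gamma(t)$ lie in $\Omega$, where the curvatures are in $[-c^2,c^2]$.
Under these conditions, the Hessian comparison theorem (see \cite[Theorem~5.6.1]{Jost} or \cite[Lemma~2]{Alimisis}) places the eigenvalues of $\Hess\phi(\gamma(t))$ in $[cd_t\cot(cd_t),\,cd_t\coth(cd_t)]$.
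Consequently, $\|\Hess\phi(\gamma(t))-\mathrm{Id}\|\le c^2\varrho^2\le10^{-4}$.
The two claims now follow from
\begin{align*}
P_y^x\grad\phi(y)-\grad\phi(x)&=\int_0^1P_{\gamma(t)}^x\Hess\phi(\gamma(t))[\dot\gamma(t)]\,dt,\\
\phi(y)-\phi(x)-\ip{\grad\phi(x)}{\Log_xy}&=\int_0^1(1-t)\ip{\Hess\phi(\gamma(t))[\dot\gamma(t)]}{\dot\gamma(t)}\,dt,
\end{align*}
because $P_{\gamma(t)}^x\dot\gamma(t)=\Log_xy$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
We argue by induction on $k$. Claim (i) is trivial for $k=0$. Assume (i) for some $k<\tau$.

To prove (ii), suppose that $d(w_t,y_k)\le2r$, which is true for $t=0$, and put $Y=\Log_{w_t}y_k$.
By \eqref{eq:retraction} and line~\ref{line:projection}, $\|\eta_t-Y\|\le r+4cr^2=1.002r$, so $\|\eta_t\|\le3.1r$.
The vector $\eta'=\Log_{w_t}w_{t+1}$ satisfies $\|\eta'-\eta_t\|\le c\|\eta_t\|^2\le0.005r$.
Hence, $\|\eta'\|\le3.2r$ and $w_{t+1}\in\B(z,6r)\subset\Omega$.
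Now \eqref{eq:G2} gives
\[
d(w_{t+1},y_k)^2\le\|Y-\eta'\|^2+10^{-4}\|\eta'\|^2\le(1.01r)^2+10^{-4}(3.2r)^2\le4r^2 .
\]

To prove (iii), note that $a_k\le2.25r$ and $ca_k\le0.002$.
By \eqref{eq:retraction}, the argument of the retraction in line~\ref{line:momentum} differs from $v_k+\frac54q_k$ by at most $\frac54ca_k^2$, so its norm is at most $1.26a_k$.
A second use of \eqref{eq:retraction} gives
\[
\bigl\|\Log_{y_k}y_{k+1}-v_k-\tfrac54q_k\bigr\|\le3ca_k^2 .
\]
Therefore, $d(y_k,y_{k+1})\le1.3a_k\le3r$ and $y_{k+1}\in\Omega$.
Inequality \eqref{eq:G1} for $(x,y,u)=(y_k,y_{k+1},x_{k+1})$ reads
\[
\bigl\|P_{y_{k+1}}^{y_k}v_{k+1}-(\Log_{y_k}y_{k+1}-q_k)\bigr\|\le c^2(2.3a_k)^2(1.3a_k)\le ca_k^2 .
\]
The last two displays prove (iii).

By \eqref{eq:retraction}, $0.999\sum_{j\le k}a_j\le\ell_{k+1}\le1.001\sum_{j\le k}a_j$.
If $k+1<\tau$, then $\ell_{k+1}\le r/20$, and hence $\sum_{j\le k}a_j\le r/16$.
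Both $x_{k+1}$ and $y_{k+1}$ are then within $1.3\sum_{j\le k}a_j\le r/8$ of $z$, which closes the induction.
If $\tau<K$, then $\ell_\tau>r/20$, and hence $\sum_{j<\tau}a_j>r/21$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We condition on $\mathcal F_k$ and omit the index $k$ from $x_k,y_k,v_k,q_k$, and $\E_k$.
Let the inner sequence $\{w_t\}$ run for all $t\ge0$. It is independent of $m$ and stays in the compact ball $\B(y,2r)$, so all series below converge absolutely.

Put $U=\Log_{w_t}u$ and $e_t=\grad f(w_t)-\xi_t$.
Since $d(y,u)\le3r/8$, we have $\|U\|\le2.5r$.
By \eqref{eq:G2} and \eqref{eq:retraction},
\[
\|U-R_{w_t}^{-1}(y)\|\le\bigl(d(y,u)^2+4\cdot10^{-4}r^2\bigr)^{1/2}+4cr^2\le r .
\]
Thus, $U$ belongs to the ball in line~\ref{line:projection}, and the optimality condition of the projection gives
\begin{equation}\label{eq:proj}
\alpha\ip{\xi_t}{\eta_t-U}\le\ip{\eta_t}{U}-\|\eta_t\|^2 .
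\end{equation}
The vector $\eta'=\Log_{w_t}w_{t+1}$ satisfies $\|\eta'-\eta_t\|\le c\|\eta_t\|^2\le0.002\|\eta_t\|$. Hence, \eqref{eq:G2} gives
\begin{equation}\label{eq:dist}
d(w_{t+1},u)^2\le\|U-\eta'\|^2+10^{-4}\|\eta'\|^2\le d(w_t,u)^2-2\ip{\eta_t}{U}+\tfrac54\|\eta_t\|^2 .
\end{equation}
By \eqref{eq:smooth}, the definition of $G$, and $\alpha\beta\le1/4$,
\begin{align*}
\alpha\bigl(f(w_{t+1})-f(u)+G(u,w_t)\bigr)
&\le\alpha\ip{\xi_t}{\eta_t-U}+\alpha\ip{e_t}{\eta_t}-\alpha\ip{e_t}{U}+\tfrac18\|\eta_t\|^2\\
&\le\tfrac12d(w_t,u)^2-\tfrac12d(w_{t+1},u)^2+\alpha^2\|e_t\|^2-\alpha\ip{e_t}{U}.
\end{align*}
The second line uses \eqref{eq:proj}, \eqref{eq:dist}, and $\alpha\ip{e_t}{\eta_t}\le\alpha^2\|e_t\|^2+\frac14\|\eta_t\|^2$.
The last term has mean zero.

Let $\omega=1-1/N$, with the convention $0^0=1$. For every bounded measurable function $\varphi$, the distribution of $m$ gives
\[
\sum_{t\ge0}\omega^t\,\E\varphi(w_{t+1})=N\,\E\varphi(x_{k+1}),\qquad
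\sum_{t\ge0}\omega^t\,\E\varphi(w_t)=\varphi(y)+(N-1)\,\E\varphi(x_{k+1}).
\]
We multiply the one-step inequality by $\omega^t$, take expectations, and sum over $t$. Using \eqref{eq:V}, we obtain
\begin{equation}\label{eq:summed}
h\,\E[f(x_{k+1})-f(u)]+\mathcal G(u)\le\tfrac12\E\bigl[d(y,u)^2-d(x_{k+1},u)^2\bigr]+\mathcal V,
\end{equation}
where
\[
\mathcal G(u):=\alpha\sum_{t\ge0}\omega^t\,\E G(u,w_t)\ge0,\qquad
\mathcal V:=\alpha^2\sum_{t\ge0}\omega^t\,\E V(\tilde w,w_t).
\]
By \eqref{eq:G2},
\begin{equation}\label{eq:lower}
\tfrac12\bigl(d(y,u)^2-d(x_{k+1},u)^2\bigr)\le\ip{q}{\Log_yu}-\tfrac7{16}\|q\|^2 .
\end{equation}
Set $b_k:=\frac12\mathcal G(x)$, and note that $\sum_t\omega^t\,\E\,d(w_t,y)^2\le N\,\E\|q\|^2$.
With \textbf{option I}, Assumption~\ref{as:variance} gives $\mathcal V\le\frac1{16}\E\|q\|^2$.
With \textbf{option II}, we use $d(x,w_t)^2\le2d(w_t,y)^2+2\|v\|^2$ and get $\mathcal V\le b_k+\frac1{16K}(\E\|q\|^2+\|v\|^2)$.
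In both cases,
\[
\mathcal V\le b_k+\frac1{16}\E\|q\|^2+\frac{\|v\|^2}{16K}.
\]
Substitute this bound and \eqref{eq:lower} into \eqref{eq:summed}.
Dropping $\mathcal G(u)$ gives \eqref{eq:E1}.
The choice $u=x\in\B(z,r/8)$, for which $\mathcal G(u)=2b_k$ and $\Log_yu=-v$, gives \eqref{eq:E2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $k<\tau$. Lemma~\ref{lem:confine}(iii) gives $\|v_{k+1}\|^2\le\|v_k+\frac14q_k\|^2+9ca_k^3$.
Since $a_k^3\le4\|v_k\|^3+4\|q_k\|^3$ and $72c\|q_k\|\le1/8$, we have
\[
2\|v_{k+1}\|^2\le2\|v_k\|^2+\ip{q_k}{v_k}+\tfrac14\|q_k\|^2+72c\|v_k\|^3 .
\]
Adding \eqref{eq:E2} cancels the inner product. With $\gamma_k:=36c\|v_k\|+1/(32K)$, we obtain
\begin{equation}\label{eq:energy}
\E_k\bigl[hf(x_{k+1})+2\|v_{k+1}\|^2+\tfrac18\|q_k\|^2+b_k\bigr]\le hf(x_k)+2(1+\gamma_k)\|v_k\|^2 .
\end{equation}
For $k\le\tau$, define
\[
Z_k:=h\bigl(f(x_k)-f(z)+\Pi_k\bigr)+2\|v_k\|^2+\sum_{j<k}\bigl(\tfrac18\|q_j\|^2+b_j\bigr),\qquad
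\Gamma_k:=\prod_{j<k}(1+\gamma_j).
\]
All three terms of $Z_k$ are nonnegative, and $Z_0=0$.
By Lemma~\ref{lem:confine}(i),
\begin{equation}\label{eq:path}
\sum_{k<\tau}\|v_k\|\le\frac r{16}+\frac r4\le\frac r2 .
\end{equation}
Thus, $\sum_{k<\tau}\gamma_k\le18cr+1/32<\log2$, and $1\le\Gamma_k\le2$.
Inequality \eqref{eq:energy} implies $\E_k[Z_{k+1}]\le(1+\gamma_k)Z_k+h\,\E_k[\Pi_{k+1}-\Pi_k]$.
Since $\Gamma_{k+1}$ is $\mathcal F_k$-measurable and $\Pi_k$ is nondecreasing,
\[
\E_k[Z_{k+1}/\Gamma_{k+1}]\le Z_k/\Gamma_k+h\,\E_k[\Pi_{k+1}-\Pi_k].
\]
We multiply by $\mathbf 1_{k<\nu}$, take expectations, and sum over $k<K$. This yields $\E[Z_\nu]\le2h\,\E[\Pi_\nu]\le2\theta^2$, which contains the first three bounds.

For $\lambda>0$, apply the first bound to the first $k$ such that $k=\tau$ or $\|v_k\|\ge\lambda$.
It gives $\PP(\max_{k\le\tau}\|v_k\|\ge\lambda)\le\min\{1,\theta^2/\lambda^2\}$.
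Integration over $\lambda$ shows that $\E\max_{k\le\tau}\|v_k\|\le2\theta$. Together with \eqref{eq:path}, this proves the fourth bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:virial}]
Put $U_k=\Log_{y_k}u$ and $M_k=\ip{v_k}{U_k}$, so that $M_0=0$.
Let $k<\tau$ and $P=P_{y_{k+1}}^{y_k}$.
Lemma~\ref{lem:confine} and \eqref{eq:G1} give $\|U_k\|\le r$, $\|v_{k+1}\|\le1.1a_k$, and $\|PU_{k+1}-U_k\|\le1.4a_k$.
Since $P$ is an isometry, Lemma~\ref{lem:confine}(iii) yields
\begin{align*}
M_{k+1}&=\ip{Pv_{k+1}}{U_k}+\ip{Pv_{k+1}}{PU_{k+1}-U_k}\\
&\ge M_k+\tfrac14\ip{q_k}{U_k}-4cra_k^2-1.54a_k^2
\ \ge\ M_k+\tfrac14\ip{q_k}{U_k}-2a_k^2 .
\end{align*}
We insert the resulting bound on $\ip{q_k}{U_k}$ into \eqref{eq:E1} and use $a_k^2\le2\|v_k\|^2+2\|q_k\|^2$:
\[
h\,\E_k[f(x_{k+1})-f(u)]\le\E_k\bigl[4(M_{k+1}-M_k)+16\|q_k\|^2\bigr]+17\|v_k\|^2+b_k .
\]
Multiply by $\mathbf 1_{k<\nu}$, take expectations, and sum over $k$.
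By Lemma~\ref{lem:energy}, the terms with $q_k$ and $b_k$ contribute at most $256\theta^2+2\theta^2$.
The same lemma and the Cauchy--Schwarz inequality give $\E[M_\nu]\le\theta(\E\,d(y_\nu,u)^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Let $\gamma\colon[0,1]\to\Omega$ be the minimizing geodesic from $w$ to $\tilde w$, and put $\varphi_n=f_n\circ\gamma$.
The bounds on the Hessians imply both $\|\Hess f_n[\dot\gamma]\|^2\le L\varphi_n''$ and $\|\Hess f_n[\dot\gamma]\|\le L\,d(\tilde w,w)$.
Using the former on $[0,1-\lambda]$ and the latter on $[1-\lambda,1]$, we obtain
\[
\|\grad f_n(w)-P_{\tilde w}^w\grad f_n(\tilde w)\|\le\int_0^{1-\lambda}\sqrt{L\varphi_n''(t)}\,dt+\lambda L\,d(\tilde w,w).
\]
By the Cauchy--Schwarz inequality and $\varphi_n''\ge0$, the square of the integral is at most
\[
L\int_0^{1-\lambda}\frac{dt}{1-t}\int_0^1(1-t)\varphi_n''(t)\,dt=L\log(1/\lambda)\bigl(\varphi_n(1)-\varphi_n(0)-\varphi_n'(0)\bigr).
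\]
The average of the last factor over $n$ is $G(\tilde w,w)$. The claim follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\end{document}
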